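# What Intraday Prices Reveal about Metric Dependence: Identification and Minimax Rates under Volatility Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric dependence screening ranks assets by how much of the Fréchet variance of a return and a latent volatility curve is explained by a target. The curve is never observed. We determine, up to powers of $\log J$, how accurately the score can be learned from $n$ independent days with $J$ returns each. The log price is a driftless diffusion. Its volatility is bounded above and away from zero, has $\gamma$-Hölder paths with a fixed constant ($0<\gamma\le1$), and may react to prices in any way. The target has a fixed number of slices.

Put $\kappa=2\gamma/(2\gamma+1)$. If the target is known at the open, the exact law of the data determines the score to within $J^{-\kappa(1+\gamma)}$, and no better. The same exponent governs expected quarticity and the other expected integrated powers $q\ge1$, $q\ne2$, of volatility. We also obtain the minimax rate for every $n$. It contains a term that depends on $\log n$ and reaches the identification limit only when $\log n$ is of order $J^{\kappa/2}$. If the target may depend on the same day's prices, the limit worsens to $J^{-\min(\kappa,1/2)}$. If volatility and target are exogenous, it improves to $J^{-2\gamma}$.

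## 1. Introduction

Chen, He and Chen (2026) represent each asset day by a daily return and an intraday spot volatility curve. Their metric dependence screening (MDS) procedure ranks assets by the Fréchet correlation coefficient of He, Chen and Chen (2026), which builds on the Fréchet analysis of variance of Dubey and Müller (2019). The aim is to use risk information that a daily summary would discard.

The guarantees for MDS are stated for the latent curve. In practice the curve is estimated from a few neighboring returns, and the target is computed from the same day's prices. This leaves a basic question open: how much of the latent ranking is contained in discretely recorded prices? Averaging over days removes sampling noise. It cannot separate two volatility mechanisms that generate the same returns.

The closest statistical work concerns volatility functionals on a fixed time interval. Jacod and Rosenbaum (2013) obtain efficient estimators for semimartingale volatility, and Li and Liu (2021) allow long memory. Following the evidence for rough volatility (Gatheral, Jaisson and Rosenbaum, 2018), Chong et al. (2024) find the minimax rate for the Hurst index, and Chen, Cheng, Wang and Xiong (2026) study the leverage effect. Liu (2026) uses price-reactive constructions for lower bounds in models with jumps. On the probabilistic side, Gyöngy (1986) and Brunick and Shreve (2013) construct processes that mimic given marginal laws, but they do not control the path regularity of the new volatility. We know of no earlier result on the size of the identified set when the frequency is fixed, the number of days is unlimited, and volatility is restricted only by bounds and a Hölder condition.

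We answer this question for the Hölder class of curves used in MDS, with volatility bounded away from zero, no drift, independent days and a sliced target. The table gives the exponent $e$ in the unavoidable error $J^{-e}$, up to logarithms and apart from the sampling error $n^{-1/2}$.

| Setting | Unlimited days | $n$ polynomial in $J$ |
|---|---|---|
| Exogenous volatility and target | $2\gamma$ | $2\gamma$ |
| Feedback, target known at the open | $\kappa(1+\gamma)$ | $\max(\kappa,\gamma)$ |
| Feedback, target known at the close | $\min(\kappa,1/2)$ | $\min(\kappa,1/2)$ |

The contributions are fourfold.

- **Theoretically**, we find the identification exponent $\kappa(1+\gamma)$. The lower bound uses two models whose returns have exactly the same law, although every volatility path in both obeys the Hölder bound.
- **Statistically**, we find the minimax rate for all $n$, up to powers of $\log J$. The best identifying information lies in exponentially rare returns. This resembles the irregular identification studied by Khan and Tamer (2010).
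- **Methodologically**, we give an estimator that extracts this information from exponential moments. We also give a way to realize a prescribed law of returns with pathwise Hölder volatility.
- **Operationally**, we show that the timing of the target changes the exponent, and we translate the rates into limits on asset ranking.

Several tools are borrowed. Our exponential statistic is a hyperbolic analogue of the realized Laplace transform of Todorov and Tauchen (2012). Trading bias for exponentially large variance follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The embedding is that of Bass (1983), whose boundedness was studied by Ankirchner and Strack (2011). The exogenous lower bound hides an oscillation between sampling points, a device familiar from Wang et al. (2008).

Section 2 defines the objects and estimators. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

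## 2. Methodology

### 2.1 Setup: objects and target

Fix $0<\underline v<\bar v$, $L>0$ and $\gamma\in(0,1]$. Let $\mathcal V$ be the set of curves $v:[0,1]\to[\underline v,\bar v]$ with $|v(u)-v(u')|\le L|u-u'|^\gamma$.

A trading day has log price $Z$, spot volatility $\sigma\in\mathcal V$ and spot variance $c=\sigma^2$. The target $Y$ takes values in $\{1,\dots,M\}$ and records a slice. With $t_j=j/J$, we observe $Y$ and the normalized returns
$$z_j=\sqrt J\,\{Z(t_j)-Z(t_{j-1})\},\qquad j=1,\dots,J.$$
We call $[t_{j-1},t_j]$ cell $j$, and write $\langle f\rangle_j$ for the average of $f$ over it.

The daily return $R$ is $Z(1)-Z(0)$ clipped to a fixed interval $[-\bar R,\bar R]$. The object $(R,\sigma)$ carries the squared distance $(r-r')^2+w\|v-v'\|^2$, where $w>0$ and $\|\cdot\|$ is the $L^2[0,1]$ norm. Fréchet means are then expectations. Put $p_i=\Pr(Y=i)$, $\mu=\mathbb E\sigma$ and $\mu_i=\mathbb E[\sigma\mid Y=i]$. The MDS score is
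$$\rho=\frac{\operatorname{Var}\mathbb E[R\mid Y]+w\{\sum_ip_i\|\mu_i\|^2-\|\mu\|^2\}}{\operatorname{Var}R+w\{\mathbb E\|\sigma\|^2-\|\mu\|^2\}}.\tag{1}$$

We also consider $\Theta_q=\mathbb E\int_0^1\sigma(u)^q\,du$ for fixed $q\ge1$. The case $q=4$ is expected quarticity. Without drift, $\Theta_2=J^{-1}\sum_j\mathbb Ez_j^2$. Hence the only difficult quantities in (1) are the mean curves.

Throughout,
$$\kappa=\frac{2\gamma}{2\gamma+1},\qquad k=\lceil J^\kappa\rceil,\qquad a=k^{-1/2},\qquad\delta=J^{-\gamma}.$$
Here $\delta$ is the possible movement of volatility within a cell, and $a$ is the accuracy of a spot estimate based on $k$ returns. We use repeatedly that
$$\delta k^\gamma\asymp a,\qquad\delta\asymp a^{1+2\gamma},\qquad a\delta\asymp J^{-\kappa(1+\gamma)}.$$

### 2.2 Score estimation

#### 2.2.1 Exponential moments

For $k<j\le J-k$, let $\tilde c_j$ be the average of $z_{j-k}^2,\dots,z_{j-1}^2$, clipped to $[\underline v^2,\bar v^2]$. Its error is $e_j=c(t_{j-1})-\tilde c_j$. For a window $1\le m\le k$ and a tilt $s\ge0$, define
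$$\Xi_j(s)=e^{-s\tilde c_j}\prod_{i=j}^{j+m-1}\cosh\!\big(z_i\sqrt{2s/m}\big).$$
The conditional mean of $\Xi_j(s)$ is $e^{se_j}$ up to a factor $e^{O(s\delta m^\gamma)}$, whatever the feedback. This holds only for $s\ge0$, so moments of $e_j$ must be recovered by one-sided extrapolation.

#### 2.2.2 Extrapolation

Let $N=\lceil4\log_2J\rceil$. Markov's inequality states that $\sup_{[0,1]}|P'|\le2N^2\sup_{[0,1]}|P|$ for polynomials $P$ of degree at most $N$ (Borwein and Erdélyi, 1995). By the Hahn–Banach and Riesz theorems, there are signed measures $\Lambda_2,\Lambda_3$ on $[0,1]$ such that, for all these polynomials,
$$\int P\,d\Lambda_l=P^{(l)}(0),\qquad|\Lambda_l|([0,1])\le(2N^2)^l.$$
For $g(c)=c^{q/2}$ and a maximal tilt $1\le x\le1/a$, set
$$U_j=g(\tilde c_j)+g'(\tilde c_j)(z_j^2-\tilde c_j)+\sum_{l=2}^3\frac{g^{(l)}(\tilde c_j)}{l!\,x^l}\int_0^1\Xi_j(xy)\,\Lambda_l(dy).\tag{2}$$
On the first and last $k$ cells, set $U_j=|z_j|^q/\mathbb E|N(0,1)|^q$ instead.

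#### 2.2.3 Asset level scores

We estimate $\Theta_q$ by the average of $U_j$ over cells and days.

For a target known at the open, take $q=1$. Estimate $\mu_i$ on cell $j$ by the mean of $U_j$ over the days in slice $i$, clipped to $[\underline v,\bar v]$. An empty slice receives the value $\underline v$. Substitute these curves and the empirical versions of the remaining quantities into (1). Truncate the denominator from below at the constant given in Appendix A.

For an exogenous model, do the same with $U_j=\sqrt{\pi/2}\,|z_j|$.

For a target known only at the close, divide the day into blocks of between $k$ and $2k$ cells. On each block let $\hat\sigma$ be the square root of the mean of $z_j^2$. Apply the usual sliced MDS estimator to $(R,\hat\sigma)$, with the same truncation of the denominator.

## 3. Theoretical properties

We first state the sampling model.

**Assumption 1.** On a filtered probability space satisfying the usual conditions, $Z(u)=\int_0^u\sigma\,dW$. Here $W$ is an $(\mathcal F_u)$-Brownian motion, $\sigma$ is adapted with paths in $\mathcal V$ almost surely, and $Y$ is $\mathcal F_1$-measurable.

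**Assumption 2.** The $n$ days are independent and identically distributed, and $M\ge2$ is fixed.

Let $\mathcal P^{\rm cl}$ be the class of all such day models. Let $\mathcal P^{\rm op}$ be the subclass in which $Y$ is $\mathcal F_0$-measurable. Let $\mathcal P^{\rm ex}$ be the subclass in which the whole pair $(\sigma,Y)$ is $\mathcal F_0$-measurable, and hence independent of $W$.

For a functional $F$ and a class $\mathcal P$, define the identification width and the minimax risk by
$$\mathcal W_J(F,\mathcal P)=\sup|F(P)-F(P')|,\qquad\mathcal R_{n,J}(F,\mathcal P)=\inf_{\hat F}\sup_{P\in\mathcal P}\mathbb E_P|\hat F-F(P)|.$$
The first supremum runs over pairs in $\mathcal P$ that give the same law to $(z_1,\dots,z_J,Y)$.

All statements hold for $J\ge J_0$ and every $n\ge1$. The threshold $J_0$ and the implied constants depend only on $\underline v,\bar v,L,\gamma,w,\bar R,M$ and $q$.

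The first result gives the limit of what the data can reveal.

**Theorem 1.** *Under Assumption 1, let $F=\rho$, or let $F=\Theta_q$ with $q\ge1$ and $q\ne2$. Then*
$$J^{-\kappa(1+\gamma)}\ \lesssim\ \mathcal W_J(F,\mathcal P^{\rm op})\ \lesssim\ J^{-\kappa(1+\gamma)}\log^4J.$$

The width is the product $a\delta$. A volatility component of size $a$ can stay hidden from recent returns, and feedback within cells can disguise a change of size $\delta$ in that component. The exponent equals $3/4$ at $\gamma=1/2$ and $4/3$ at $\gamma=1$.

We next determine how many days are needed to approach this limit.

**Theorem 2.** *Under Assumptions 1 and 2, let $F$ be as in Theorem 1. Put $\ell=\log(nJ)$ and*
$$r_{n,J}=\max\Big\{J^{-\kappa(1+\gamma)},\ \min\big(J^{-\kappa}\ell^{-\gamma},\ J^{-\gamma}\ell^{-1}\big)\Big\}.$$
*Then*
$$n^{-1/2}+r_{n,J}\ \lesssim\ \mathcal R_{n,J}(F,\mathcal P^{\rm op})\ \lesssim\ (n^{-1/2}+r_{n,J})\log^7J.$$

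For $\gamma<1/2$, the term $r_{n,J}$ passes through three regimes.

1. Until $\ell\asymp J^{(\kappa-\gamma)/(1-\gamma)}$, it is of order $J^{-\kappa}\ell^{-\gamma}$. The estimator uses rare runs of returns.
2. From there until $\ell\asymp J^{\kappa/2}$, it is of order $J^{-\gamma}/\ell$. The estimator uses single extreme returns.
3. Beyond that point it stays at the identification limit.

For $\gamma\ge1/2$, only the last two regimes occur.

The remaining two classes have different limits.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) $\mathcal W_J(\rho,\mathcal P^{\rm ex})\asymp J^{-2\gamma}$ and $\mathcal R_{n,J}(\rho,\mathcal P^{\rm ex})\asymp n^{-1/2}+J^{-2\gamma}$.*

*(b) If $\gamma<1/2$, then*
$$J^{-\kappa}\log^{-\gamma}J\lesssim\mathcal W_J(\rho,\mathcal P^{\rm cl})\lesssim J^{-\kappa}.$$
*If $\gamma\ge1/2$, then $\mathcal W_J(\rho,\mathcal P^{\rm cl})\asymp J^{-1/2}$. In both cases $\mathcal R_{n,J}(\rho,\mathcal P^{\rm cl})$ satisfies the same bounds with $n^{-1/2}$ added. The lower bounds use a binary target.*

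With an unrestricted same-day target, rare returns therefore no longer improve the exponent. Ordinary MDS with a growing window attains the best possible exponent.

These rates govern ranking. Consider $p$ assets, each of which forms, together with a common target, a model in one of the three classes. Let $\overline{\mathcal R}_{n,J}$ be the corresponding upper bound for the risk, including its constant.

**Corollary 1.** *Let $\alpha\in(0,1)$, and let $K\le n$ be an odd integer with $K\ge8\log(p/\alpha)$. Split the days into $K$ groups of size $\lfloor n/K\rfloor$, and rank assets by the median of their $K$ score estimates. With probability at least $1-\alpha$, every pair whose scores differ by more than $8\overline{\mathcal R}_{\lfloor n/K\rfloor,J}$ is ordered correctly.*

*Conversely, there are two assets whose scores differ by at least $\mathcal W_J/2$ with the following property. For every $n$, every procedure misorders them with probability at least $1/2$ under one of their two labelings.*

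Finally, we record the effect of drift. Enlarging a class cannot invalidate a lower bound.

**Proposition 1.** *Allow a progressively measurable drift bounded by a fixed constant $b_0$, on which the implied constants may also depend. The upper bounds in Theorems 1 and 3 hold after adding $J^{-1/2}$. The upper bound in Theorem 2 holds after adding $J^{-1/2}\log^7J$.*

Thus bounded drift leaves Theorem 1 unchanged for $\gamma\le(\sqrt5-1)/4$. It leaves Theorem 3(b) unchanged for all $\gamma$.

## 4. Conclusion

Discrete prices identify the latent MDS score only partially. In the model studied here, the size of the ambiguity depends on whether volatility reacts to prices and on when the target becomes known. With an opening target, there is also a polynomial gap between what is identified and what polynomially many days can reveal.

The exact logarithmic factors remain open, as does the sharp rate under drift when the added term in Proposition 1 dominates. We do not treat vanishing volatility, jumps, microstructure noise, or upper bounds for dependent days. Theorem 3(b) concerns all same-day targets, and a specific construction such as the Sharpe based target might behave better. Estimator (2) is designed to attain the rate, and we have not studied its numerical performance.

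## Appendix A. Upper bounds

We begin with three elementary facts.

First, the denominator of (1) is bounded below by a positive constant. Indeed, $Z(1)$ has mean zero, variance at least $\underline v^2$ and a bounded fourth moment. Its positive and negative parts therefore have means bounded below. By the Paley–Zygmund inequality, each exceeds a positive constant with probability bounded below. Hence $\operatorname{Var}R\gtrsim1$.

Second, if $f_1,f_2$ are $\gamma$-Hölder with bounded constants, orthogonality on each cell gives
$$\int_0^1f_1f_2=J^{-1}\sum_j\langle f_1\rangle_j\langle f_2\rangle_j+O(\delta^2).\tag{A.1}$$

Third, for every real $y$,
$$\mathbb E\big[\exp\{yz_i-\tfrac12y^2\langle c\rangle_i\}\mid\mathcal F_{t_{i-1}}\big]=1.\tag{A.2}$$
So $z_i$ is conditionally sub-Gaussian. The variables $\eta_i=z_i^2-\langle c\rangle_i$ are conditionally sub-exponential martingale differences, with uniform constants.

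### A.1 Bias and variance

**Lemma A.1.** *Under Assumption 1, for $k<j\le J-k$,*
$$|\mathbb EU_j-\mathbb E\langle\sigma^q\rangle_j|\lesssim\frac{\delta m^\gamma}{x}N^4\Big(1+\frac{N^2}{x}\Big),\qquad(\mathbb EU_j^2)^{1/2}\lesssim N^6e^{C_1\min(x^2/m,\,x)},$$
*where $C_1\ge1$ is a constant. On the other cells the bias is $O(\delta)$ and the second moment is $O(1)$.*

*Proof.* Clipping can only reduce the error, so
$$|e_j|\le C\delta k^\gamma+\Big|k^{-1}\sum_{i=j-k}^{j-1}\eta_i\Big|.$$
For $|s|$ below a fixed constant, $\mathbb E\exp(s\sum\eta_i)\le\exp(Cks^2)$. Taking $s=\pm2/\sqrt k$ gives
$$\mathbb Ee^{2|e_j|/a}\lesssim1.\tag{A.3}$$

For $j\le i<j+m$, we have $|\langle c\rangle_i-c(t_{j-1})|\le C\delta m^\gamma$ almost surely. By (A.2),
$$\mathbb E[\cosh(yz_i)\mid\mathcal F_{t_{i-1}}]=\exp\big[\tfrac12y^2\{c(t_{j-1})+O(\delta m^\gamma)\}\big],\tag{A.4}$$
with a deterministic bound on the error. The resulting upper and lower bounds are $\mathcal F_{t_{j-1}}$-measurable, so we may condition backwards through the product defining $\Xi_j$. For the second moment, use $2\cosh^2y=1+\cosh2y$ and $\log\cosh y\le\min(y^2/2,|y|)$. We obtain
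$$\mathbb E[\Xi_j(s)\mid\mathcal F_{t_{j-1}}]=e^{se_j+O(s\delta m^\gamma)},$$
$$\mathbb E[\Xi_j(s)^2\mid\mathcal F_{t_{j-1}}]\le\exp\{2se_j+Cs\delta m^\gamma+C\min(s^2/m,s)\}.$$
Since $x\delta m^\gamma\lesssim1$, the claimed second moment follows from (A.3) and Minkowski's inequality.

For $l\in\{2,3\}$, put $\Phi(y)=\mathbb E[g^{(l)}(\tilde c_j)e^{xye_j}]$. Uniformly on $[0,1]$,
$$\mathbb E[g^{(l)}(\tilde c_j)\Xi_j(xy)]=\Phi(y)+O(x\delta m^\gamma).$$
The function $\Phi$ is entire, and (A.3) bounds it on the complex disc $|y|\le2$. By Cauchy's estimate, its Taylor polynomial of degree $N$ approximates it on $[0,1]$ to within $O(2^{-N})=O(J^{-4})$. Integrating against $\Lambda_l$ gives
$$\Big|x^{-l}\int\mathbb E[g^{(l)}(\tilde c_j)\Xi_j(xy)]\,\Lambda_l(dy)-\mathbb E[g^{(l)}(\tilde c_j)e_j^l]\Big|\lesssim N^{2l}x^{1-l}\delta m^\gamma.$$

On cell $j$ we have $c-\tilde c_j=e_j+O(\delta)$. Taylor's formula yields
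$$\langle g(c)\rangle_j=g(\tilde c_j)+g'(\tilde c_j)(\langle c\rangle_j-\tilde c_j)+\sum_{l=2}^3\frac{g^{(l)}(\tilde c_j)}{l!}e_j^l+O(\delta|e_j|+\delta^2+e_j^4).$$
The linear term has exactly the same expectation as the linear term in (2). By (A.3), the remainder has expectation $O(a\delta+a^4)$. This is $O(a\delta)$ because $\gamma\le1$, and $a\delta\le\delta m^\gamma/x$. The bias bound follows.

For the other cells, $z_j-\sigma(t_{j-1})\sqrt J\{W(t_j)-W(t_{j-1})\}$ is $O(\delta)$ in every fixed $L^r$ norm, by the Burkholder–Davis–Gundy inequality. Since $q\ge1$, the bias of the absolute power is $O(\delta)$. ∎

The boundary cells form a fraction $O(k/J)=O(a)$ of the day. They contribute $O(a\delta)$ to the average bias.

### A.2 Theorems 1 and 2

Take $m=1$ and $x=1/a$. The average absolute bias is then $O(a\delta\log^4J)$. Two models with the same observable law have the same $\mathbb EU_j$. This proves the upper bound in Theorem 1 for $\Theta_q$.

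For an opening target, conditioning on $Y=i$ preserves Assumption 1. Apply the lemma in each slice with $q=1$, and use (A.1) and $\mu=\sum_ip_i\mu_i$. The terms $\|\mu_i\|^2$ and $\|\mu\|^2$ are determined to within $O(a\delta\log^4J)$. All other terms of (1) are determined exactly. This proves the bound for $\rho$.

For Theorem 2, fix $B\ge1$. Two choices satisfy $\min(x^2/m,x)\le B$:

- $m=1$ and $x=\min(B,1/a)$, which gives $\delta m^\gamma/x=\max(\delta/B,a\delta)$;
- if $B\le k$, $m=\lceil k/B\rceil$ and $x=1/a$, which gives $\delta m^\gamma/x\lesssim a^2B^{-\gamma}$.

Using the better choice, the estimator of $\Theta_q$ has risk at most a constant times
$$N^6\Big[\max\{a\delta,\min(a^2B^{-\gamma},\delta/B)\}+e^{C_1B}n^{-1/2}\Big].\tag{A.5}$$

The same bound holds for $\rho$. To see this, let $n_i$ be the size of slice $i$. For $p_i>0$,
$$\mathbb E[n_i^{-1/2};n_i>0]+\Pr(n_i=0)\lesssim(np_i)^{-1/2}.$$
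So Lemma A.1 bounds the $p_i$-weighted error of each estimated mean curve by (A.5). The estimated curves are bounded, and the other empirical quantities have error $O(n^{-1/2})$.

If $n\le J^8$, take $B=1$, which loses a factor of at most $\ell\lesssim\log J$. Otherwise take $B=\log n/(4C_1)\asymp\ell$. The last term in the bracket is then $n^{-1/4}\le J^{-2}\lesssim a\delta$. This proves the upper bound in Theorem 2. ∎

### A.3 Theorem 3

In an exogenous model,
$$\mathbb E[\sqrt{\pi/2}\,|z_j|\mid\mathcal F_0]=\langle\sigma^2\rangle_j^{1/2}=\langle\sigma\rangle_j+O(\delta^2).$$
The argument of Section A.2 now gives the upper bounds in (a).

For (b), let $\Pi$ denote averaging over the blocks of Section 2.2.3. On a block, let $\sigma_*$ be the initial volatility. Apply the identity
$$\sqrt y=\sigma_*+\frac{y-\sigma_*^2}{2\sigma_*}-\frac{(\sqrt y-\sigma_*)^2}{2\sigma_*}$$
to $y=\hat\sigma^2$ and to $y=c(u)$. This gives $\hat\sigma-\Pi\sigma=\mathcal N+\mathcal E$, where $\mathcal N$ is the block mean of $\eta_j/(2\sigma_*)$.

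On each block $|\sigma-\sigma_*|\lesssim a$ and $\mathbb E(\hat\sigma^2-\sigma_*^2)^2\lesssim a^2$. Therefore
$$\mathbb E\int|\mathcal E|+\mathbb E\|\hat\sigma-\Pi\sigma\|^2+\mathbb E\|\sigma-\Pi\sigma\|^2\lesssim a^2.$$
For a bounded deterministic $f$, martingale orthogonality gives $\mathbb E(\int f\mathcal N)^2\lesssim1/J$. Take $f=\Pi\mu_i$ and expand the square:
$$p_i\|\mathbb E[\hat\sigma\mid Y=i]\|^2-p_i\|\Pi\mu_i\|^2=2\,\mathbb E\Big[\mathbf 1_{\{Y=i\}}\int f(\mathcal N+\mathcal E)\Big]+O(a^2)=O(a^2+J^{-1/2}).$$
Also $p_i(\|\mu_i\|^2-\|\Pi\mu_i\|^2)=O(a^2)$. The same estimates hold without conditioning, and $\mathbb E\|\hat\sigma\|^2=\Theta_2$. Hence the population score of the observable object $\hat X=(R,\hat\sigma)$ is within $O(a^2+J^{-1/2})$ of $\rho$.

It remains to bound the sampling error. Let $|\hat X|$ be the product norm, and put $s_i^2=\mathbb E[|\hat X|^2\mid Y=i]$. Conditioning on the slice labels bounds the expected error of the $i$th between-slice term by $4s_i^2\sqrt{p_i/n}$. By Cauchy–Schwarz, $s_i^2\sqrt{p_i}\le(\mathbb E|\hat X|^4)^{1/2}\lesssim1$. The unconditional terms also have error $O(n^{-1/2})$. This proves the upper bounds in (b). ∎

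### A.4 Proposition 1 and Corollary 1

With bounded drift, $z_j=z_j^0+O(J^{-1/2})$, where $z_j^0$ is the martingale part and the error bound is deterministic. Thus $z_j^2$ and $|z_j|^q$ change by $O(J^{-1/2})$ in every fixed $L^r$ norm. Bound (A.3) survives because $J^{-1/2}\le a$.

For $y\ge1$, we have $\cosh(yz_j)=\cosh(yz_j^0)e^{O(yJ^{-1/2})}$. For $0\le y\le1$, the two differ by $O(y^2J^{-1/2}e^{2|z_j^0|})$. So (A.4) holds with $\delta m^\gamma+J^{-1/2}$ in place of $\delta m^\gamma$. Since $xJ^{-1/2}\le1$, Lemma A.1 gains only a bias of order $J^{-1/2}(1+N^6/x)$.

In Section A.3, $\mathcal E$ gains a term of expected $L^1$ norm $O(J^{-1/2})$. Finally, $\operatorname{Var}R$ stays bounded below, because the Girsanov density that removes the drift has a bounded second moment. This proves Proposition 1.

For Corollary 1, each group estimate is within $4\overline{\mathcal R}_{\lfloor n/K\rfloor,J}$ of the score with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-K/8}$. A union bound over assets finishes the first part.

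For the converse, take two observationally equivalent models whose scores differ by at least $\mathcal W_J/2$. Make them conditionally independent given $Y$. Exchanging the two assets leaves the law of the data unchanged and reverses their order. ∎

## Appendix B. Lower bounds

### B.1 Realizing a law of returns with Hölder volatility

**Lemma B.1.** *Let $f$ be an even positive density with $-f'(x)/f(x)=x/\nu(x)$, where $\nu$ is continuous and $0<v_-\le\nu\le v_+$. There are a Brownian motion $B$ and a stopping time $T$, in some filtration, such that $B_T$ has density $f$ and*
$$v_-^2/v_+\le T\le v_+^2/v_-.$$

*Proof.* Let $G$ be the increasing map that sends $N(0,1)$ to $f$. Let $H_f$ and $H$ be the hazard rates of $f$ and $N(0,1)$. For $x\ge0$,
$$1/H_f(x)=\int_x^\infty\exp\Big\{-\int_x^y\frac{s}{\nu(s)}\,ds\Big\}\,dy.$$
It follows that
$$H(x/\sqrt{v_+})/\sqrt{v_+}\le H_f(x)\le H(x/\sqrt{v_-})/\sqrt{v_-}.$$
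Integrating from the common median zero gives $\sqrt{v_-}\,y\le G(y)\le\sqrt{v_+}\,y$ for $y\ge0$.

On the positive half-line, $H(y)$ increases and $H(y)/y$ decreases. Since $G'(y)=H(y)/H_f(G(y))$, we obtain $v_-/\sqrt{v_+}\le G'\le v_+/\sqrt{v_-}$. By symmetry this holds on the whole line.

For a Brownian motion $\beta$, the martingale $\mathbb E[G(\beta_1)\mid\beta_s]$ starts at zero and has total quadratic variation
$$T=\int_0^1\big(\mathbb E[G'(\beta_1)\mid\beta_s]\big)^2ds.$$
The Dambis–Dubins–Schwarz theorem supplies $B$, continued independently after $T$. ∎

This construction is explicit, so it depends measurably on the parameters of the densities used below.

**Lemma B.2.** *There is $\eta_0>0$ with the following property. Let $\Sigma$ be a random variable with finitely many values. Suppose that, given $(\Sigma,\xi_1,\dots,\xi_{j-1})$, the variable $\xi_j$ has a density as in Lemma B.1, with function $\nu_j$. Let $V_j$ be a function of the same conditioning variables. Assume that, for some $\eta\le\eta_0$ and all $i,j$, surely*
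$$|V_j-1|\le\eta_0,\qquad\sup_x|\nu_j(x)-V_j|\le\eta,\qquad|V_j-V_i|\le\eta|j-i|^\gamma.$$
*Then there is a driftless price with adapted spot variance $c$, and with $\Sigma$ known at time zero, such that:*

1. *$z_j=\xi_j+\sqrt3\,\varepsilon_j$, where the $\varepsilon_j$ are independent standard normals, independent of $(\Sigma,\xi)$;*
2. *$c(t_{j-1})=3+V_j$ and $|c(u)-c(u')|\le C\eta(J|u-u'|)^\gamma$;*
3. *$\mathbb E[\langle c\rangle_j\mid\Sigma]=3+\mathbb E[\xi_j^2\mid\Sigma]$.*

*Proof.* Fix Lipschitz functions $\beta_1,\beta_2$ on $[0,1]$ that vanish on $[0,1/2]$ and satisfy
$$\beta_1(1)=1,\quad\int\beta_1=0,\qquad\beta_2(1)=0,\quad\int\beta_2=1.$$

Proceed cell by cell. Given the past, apply Lemma B.1 with fresh randomness to obtain $(B,T)$ and a filtration $(\mathcal G_t)$. Put $\xi_j=B_T$. Then $|T-V_j|\le C\eta$. With the convention $V_{J+1}=V_J$, define for $0\le s\le1$
$$c(t_{j-1}+s/J)=3+V_j+(V_{j+1}-V_j)\beta_1(s)+(T-V_j)\beta_2(s),$$
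$$A(s)=\int_0^sc(t_{j-1}+y/J)\,dy.$$

For small $\eta_0$, we have $c>0$ and $T\le(3+V_j)/2=A(1/2)$. Thus $T$, $\xi_j$ and $V_{j+1}$ are known by clock time $A(1/2)$, before the formula for $c$ uses them. Each $A(s)$ is therefore a stopping time, and $c$ is adapted to $(\mathcal G_{A(s)})$.

Set $Z(t_{j-1}+s/J)-Z(t_{j-1})=J^{-1/2}B_{A(s)}$, and concatenate the cells and their filtrations. The process $Z$ is a continuous martingale with quadratic variation $\int c$. By Lévy's theorem, $\int c^{-1/2}dZ$ is a Brownian motion.

Since $A(1)=T+3$, we have $z_j=B_{T+3}$. The increment $B_{T+3}-B_T$ is independent of $\mathcal G_T$ and is not used to generate later $\xi$'s. This proves (1). The path $c$ is continuous and has Lipschitz constant $C\eta J$ on each cell. With the bound on $|V_j-V_i|$, this proves (2). Finally, $T$ and $B_T^2$ have the same conditional mean, which proves (3). ∎

### B.2 Two models that the data cannot separate

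Put $\sigma_0=(\underline v+\bar v)/2$.

**Lemma B.3.** *Fix $L'>0$, and choose $\epsilon$ in one of two ways:*

- *(E) $\epsilon=\delta/a$;*
- *(A) $\epsilon=\min\{\ell^{-\gamma},\delta/(a^2\ell)\}$, where $\ell=\log(nJ)\le1/a$.*

*There are driftless price models $P^0,P^1$ whose volatilities equal $\sigma_0+O(a)$ uniformly and have $\gamma$-Hölder constant at most $L'$. Their returns have the same law in case (E). In case (A), the two laws are within total variation distance $(nJ)^{-10}$. For fixed $q\ge1$ with $q\ne2$,*
$$\max_j|\mathbb E^1\langle\sigma^q\rangle_j-\mathbb E^0\langle\sigma^q\rangle_j|\lesssim\epsilon a^2,\qquad|\Theta_q(P^1)-\Theta_q(P^0)|\gtrsim\epsilon a^2.$$

*Proof.* In both cases $\epsilon\to0$ uniformly and $\delta\lesssim\epsilon a$. We construct variances near $4$, and multiply the price by $\sigma_0/2$ at the end. Let $\tau\in(0,1]$ be a small constant, to be chosen in Step 3. Until then, constants denoted by $C$ do not depend on $\tau$.

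*Step 1: two decompositions of one law.* Split the cells into $\lfloor J/k\rfloor$ independent blocks of length $k$. Give each block a fair sign $\theta$, and let $\Sigma$ collect the signs. On leftover cells, take $\xi_j$ standard normal and $\phi_j=0$.

Within a block, put $\phi_j=\sin(\pi j/k)$ for $1\le j\le k$. Let $P_\theta$ be the law of independent variables $\xi_j\sim N(0,v_{\theta,j})$, where $v_{\theta,j}=1+\theta\tau a\phi_j$. Then
$$\lambda:=\tfrac12\log\frac{dP_+}{dP_-}=\sum_{j=1}^k\zeta_j(\xi_j),$$
where
$$\zeta_j(x)=\omega_jx^2-\tfrac14\log\frac{v_{+,j}}{v_{-,j}},\qquad\omega_j=\frac{\tau a\phi_j}{2(1-\tau^2a^2\phi_j^2)}.$$
Under either sign, the summands have mean $O(a^2)$ and sub-exponential norm $O(a)$. By Lyapunov's theorem, $\lambda$ converges in law under $P_+$ to $N(\tau^2/4,\tau^2/4)$.

Fix a nonzero smooth function $\chi\ge0$ supported in $[-1,1]$. Put $\psi(y)=(y-y_0)\chi(y)$, and choose $y_0\in[-1,1]$ so that the signed measure
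$$dD=\psi(\lambda)e^{-\lambda}dP_+=\psi(\lambda)e^{\lambda}dP_-$$
has total mass zero. The normal limit gives a constant $c_\tau>0$ such that, for large $J$,
$$\int\lambda\,dD=\int(\lambda-y_0)^2\chi(\lambda)e^{-\lambda}dP_+\ge c_\tau.\tag{B.1}$$

Define $Q_\theta=P_\theta+\theta\epsilon D$. Its density with respect to $P_\theta$ is $\Psi_\theta(\lambda)$, where
$$\Psi_\theta(y)=1+\theta\epsilon e^{-\theta y}\psi(y).$$
For large $J$ this lies in $[1/2,2]$. So $Q_\pm$ are probability laws, and
$$\tfrac12(Q_++Q_-)=\tfrac12(P_++P_-).\tag{B.2}$$

*Step 2: conditional densities.* Put $S_j=\sum_{i\le j}\zeta_i(\xi_i)$, and define
$$h_j(y)=\mathbb E_{P_\theta}\Psi_\theta(y+\lambda-S_j),\qquad\Gamma_j=h_j'/h_j.$$
Under $Q_\theta$, the conditional density of $\xi_j$ is proportional to the $N(0,v_{\theta,j})$ density times $h_j(S_{j-1}+\zeta_j(x))$. It is even, and it has the form in Lemma B.1 with
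$$\frac1{\nu_j(x)}=\frac1{v_{\theta,j}}-2\omega_j\Gamma_j\big(S_{j-1}+\zeta_j(x)\big).\tag{B.3}$$
The first two derivatives of $\Psi_\theta$ are $O(\epsilon)$, and $\mathbb E_{P_\theta}|S_j-S_i|\le Ca\sqrt{|j-i|}$. Hence, uniformly in the arguments,
$$|\Gamma_j|+|\Gamma_j'|\le C\epsilon,\qquad|\Gamma_j-\Gamma_i|\le C\epsilon a\sqrt{|j-i|},\qquad|\nu_j-v_{\theta,j}|\le C\tau\epsilon a\phi_j.\tag{B.4}$$

*Step 3: realization.* Apply Lemma B.2 to the laws $P_\theta$, with $V_j=v_{\theta,j}$. We may take $\eta=C\tau\delta$, because
$$a\min(1,|j-i|/k)\lesssim\delta|j-i|^\gamma.$$
This gives $P^0$.

In case (E), (B.4) shows that the same $V_j$ and the same order of $\eta$ work for the laws $Q_\theta$. This gives $P^1$. By (B.2) and Lemma B.2(1), the returns have exactly the same law.

In case (A), take $V_j=\nu_j(0)$, and let $A_0$ be a large constant. Consider the inequalities
$$|S_j-S_i|\le A_0a\{\sqrt{(j-i)\ell}+\ell\},\qquad0\le i<j\le k,\tag{B.5}$$
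in all blocks. Bernstein's inequality and the blockwise bound $dQ_\theta/dP_\theta\le2$ show that the probability of any failure is at most $CJ^2e^{-A_0\ell/C}$.

Suppose (B.5) holds for the partial sums that determine $V_i$ and $V_j$, and put $m=|j-i|$. Within a block, (B.3) and (B.4) give
$$|V_j-V_i|\le C\tau am/k+C\tau\epsilon a\min\{1,a\sqrt{m\ell}+a\ell\},$$
where $C$ may now depend on $A_0$. The right side is at most $C\tau\delta m^\gamma$, for the following reasons.

- The definition of $\epsilon$ gives $\epsilon a^2\ell\le\delta$.
- If $\gamma\le1/2$, then $\epsilon a\min(1,a\sqrt{m\ell})\le\epsilon a(a^2m\ell)^\gamma\lesssim\delta m^\gamma$.
- If $\gamma>1/2$, then $\epsilon a^2\sqrt{m\ell}\le\delta\sqrt m\le\delta m^\gamma$.

Across blocks, the same bound follows from $|V_j-1|\le C\tau a\phi_j$ and $\phi_i+\phi_j\le\min(2,\pi m/k)$.

We now make two modifications to the sequence. First, replace $\nu_j(x)$ by $\nu_j(\min\{|x|,\sqrt{A_0\ell}\})$. By (B.3) and (B.4), the new function is within $C\tau\epsilon a^2\ell\le C\tau\delta$ of $V_j$. The old and new densities are proportional on $|x|\le\sqrt{A_0\ell}$ and have uniformly Gaussian tails. Their total variation distance is therefore at most $Ce^{-A_0\ell/C}$.

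Second, once an inequality in (B.5) has failed, freeze $V_j$ at its last value and draw all later $\xi_j$ from $N(0,V_j)$.

For large $A_0$, these modifications change the law of $(\Sigma,\xi)$ by at most $(nJ)^{-10}$ in total variation. Freezing also has probability at most $(nJ)^{-10}$. The modified sequence satisfies the hypotheses of Lemma B.2 surely, with $\eta=C\tau\delta$. This gives $P^1$ in case (A).

In every case the Hölder constant is $O(\tau)$. Fix $\tau$ so that, after rescaling, the constant for $\sigma$ is at most $L'$.

*Step 4: separation.* Put $d_j=\int\xi_j^2\,dD$. Then
$$\mathbb E_{Q_\theta}\xi_j^2-v_{\theta,j}=\theta\epsilon d_j.$$
A density as in Lemma B.1 satisfies $\mathbb E[\xi^2/\nu(\xi)]=1$, so its variance lies between the bounds on $\nu$. By (B.4), $|d_j|\lesssim a$. Since $D$ has mass zero, (B.1) gives $\sum_j\omega_jd_j\ge c_\tau$.

Let $g(c)=(\sigma_0^2c/4)^{q/2}$, so that $g''(4)\ne0$. In both models, $c=3+v_{\theta,j}+O(\epsilon a)$ on cell $j$, unless freezing has occurred. Expand $g$ about $3+v_{\theta,j}$ and use Lemma B.2(3). The modifications in case (A) contribute $O(J^{-5})$, by Cauchy–Schwarz and bounded fourth moments. Hence, uniformly in $j$,
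$$\begin{aligned}\mathbb E^1\langle g(c)\rangle_j-\mathbb E^0\langle g(c)\rangle_j&=\frac{\epsilon d_j}{2}\{g'(4+\tau a\phi_j)-g'(4-\tau a\phi_j)\}+O(\epsilon^2a^2+J^{-5})\\&=2\epsilon g''(4)\,\omega_jd_j+o(\epsilon a^2).\end{aligned}$$
Each difference is $O(\epsilon a^2)$. Since $k^{-1}=a^2$, their average over a block has the sign of $g''(4)$ and magnitude at least $\{2|g''(4)|c_\tau-o(1)\}\epsilon a^2$. Complete blocks cover at least half the day, and leftover cells contribute $o(\epsilon a^2)$. ∎

### B.3 Theorems 1 and 2

We use the two-point inequality. If the laws of the full sample under $P$ and $P'$ are at total variation distance $\mathrm{TV}$, every estimator has maximal risk at least
$$\tfrac12|F(P)-F(P')|(1-\mathrm{TV}).$$

For $\Theta_q$, use Lemma B.3 with a constant target. Case (E) gives an exactly equivalent pair separated by order $a\delta$. Case (A) gives separation of order $\min(a^2\ell^{-\gamma},\delta/\ell)$, with $\mathrm{TV}\le n(nJ)^{-10}$. If $\ell>1/a$, then $r_{n,J}\asymp a\delta$, and case (E) suffices.

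For $\rho$, let $Y\in\{1,2\}$ be a fair coin known at the open and independent of the base model. Multiply the base price by $s_Y$, where $s_1=1<s_2<\bar v/\sigma_0$, and take $L'=L/s_2$. Let $I_1=\|\mu\|^2$ and $I_2=\Theta_2$ refer to the base model. Then
$$\rho=\frac{\operatorname{Var}\mathbb E[R\mid Y]+w\operatorname{Var}(s_Y)I_1}{\operatorname{Var}R+w\{(\mathbb Es_Y^2)I_2-(\mathbb Es_Y)^2I_1\}}.\tag{B.6}$$
The derivative of this expression in $I_1$ is bounded below. Its other inputs agree between the two models in case (E), and agree to within $O(J^{-5})$ in case (A).

By (A.1) and Lemma B.3 with $q=1$,
$$I_1(P^1)-I_1(P^0)=2\sigma_0\{\Theta_1(P^1)-\Theta_1(P^0)\}+O(\epsilon a^3+\delta^2).$$
The remainder is $o(\epsilon a^2)$. So the scores are also separated by order $\epsilon a^2$.

For the term $n^{-1/2}$, take constant volatility $s_Y\sigma_0$ and vary $\Pr(Y=2)$. Both $\rho$ and $\Theta_q$ are smooth nonconstant functions of this probability, and neither depends on $J$. Perturb it by a small multiple of $n^{-1/2}$ at an interior point where the derivative is nonzero. The full samples remain at total variation distance at most $1/2$. These models are exogenous, so this bound applies to all three classes. ∎

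### B.4 Theorem 3

For (a), compare the base variances $\sigma_0^2$ and $\sigma_0^2+\theta\tau\delta\sin(2\pi Ju)$, where $\theta$ is a fair sign known at the open and $\tau$ is small. Both give independent $N(0,\sigma_0^2)$ normalized returns. In the second model, $I_1$ is smaller by $\int\operatorname{Var}\sigma(u)\,du\asymp\delta^2$. Formula (B.6) gives the lower bound.

For (b), we need two base models $P^0,P^1$.

- If $\gamma<1/2$, use Lemma B.3(A) with $n=1$ and $L'=L$. Then $\epsilon a^2\asymp J^{-\kappa}\log^{-\gamma}J$.
- If $\gamma\ge1/2$, use the constant volatilities $\sigma_0$ and $\sigma_0+J^{-1/2}$.

At the open, draw a day type $\iota\in\{0,1,2\}$ with probabilities $1/4,1/4,1/2$. Types $0$ and $1$ follow $P^0$ and $P^1$. Type $2$ has constant volatility $\bar v$. Put
$$\pi(z)=\Pr(\iota=1\mid z,\ \iota\le1).$$

Define two binary targets, labeled $0$ and $1$. The first is $Y=\mathbf 1\{\iota\ne0\}$. The second, $Y'$, equals $1$ when $\iota=2$. Otherwise it is drawn at the close as a Bernoulli variable with mean $\pi(z)$, using independent randomness.

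The pairs $(z,Y)$ and $(z,Y')$ have exactly the same law. The object $(R,\sigma)$ is also the same in both models.

Let $K(u)=\operatorname{Cov}(\sigma(u),Y)$ and $K'(u)=\operatorname{Cov}(\sigma(u),Y')$. Let $V_F$ be the common denominator in (1). For a binary target, the explained variation is the squared norm of the covariance divided by the variance of the target. The return components cancel, so
$$\rho-\rho'=\frac{w}{V_F\operatorname{Var}Y}\int_0^1(K-K')(K+K').\tag{B.7}$$
Direct calculation gives
$$K-K'=\tfrac12\mathbb E[\sigma\,(\iota-\pi(z))\mid\iota\le1],\qquad K+K'=\tfrac14(\bar v-\sigma_0)+O(a).$$

Suppose $\gamma<1/2$. The total variation bound gives $\mathbb E[|\pi(z)-\tfrac12|\mid\iota\le1]=O(J^{-10})$. Hence
$$K-K'=\tfrac18(\mathbb E^1\sigma-\mathbb E^0\sigma)+O(J^{-10}).$$
By (A.1) and Lemma B.3, the integral in (B.7) equals
$$\tfrac1{32}(\bar v-\sigma_0)\{\Theta_1(P^1)-\Theta_1(P^0)\}+o(\epsilon a^2).$$
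Its magnitude is of order $J^{-\kappa}\log^{-\gamma}J$.

Suppose $\gamma\ge1/2$. Then
$$K-K'=\tfrac12J^{-1/2}\,\mathbb E[\pi(z)(1-\pi(z))\mid\iota\le1].$$
The log likelihood ratio of the two Gaussian return laws has a bounded second moment under both. The last expectation is therefore bounded below, and (B.7) is of order $J^{-1/2}$.

These pairs are exactly equivalent, so they bound both the width and the risk for every $n$. Combining them with the $n^{-1/2}$ bound of Section B.3 completes the proof. ∎

## References

Ankirchner, S., Strack, P. (2011). Skorokhod embeddings in bounded time. *Stochastics and Dynamics* 11, 215–226.

Bass, R. F. (1983). Skorokhod imbedding via stochastic integrals. *Séminaire de Probabilités XVII*, Lecture Notes in Mathematics 986, 221–224.

Borwein, P., Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Brunick, G., Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability* 23, 1584–1628.

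Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chen, Y., He, S., Chen, X. (2026). Large-scale asset selection via metric dependence with enriched high frequency information. arXiv:2605.02326.

Chen, Z., Cheng, M., Wang, C. D., Xiong, Z. (2026). High-frequency inference for the leverage effect under rough volatility with microstructure noise. arXiv:2611.00965.

Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M., Szymanski, G. (2024). Statistical inference for rough volatility: Minimax theory. *Annals of Statistics* 52. arXiv:2210.01214.

Dubey, P., Müller, H.-G. (2019). Fréchet analysis of variance for random objects. *Biometrika* 106, 803–821.

Gatheral, J., Jaisson, T., Rosenbaum, M. (2018). Volatility is rough. *Quantitative Finance* 18, 933–949.

Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields* 71, 501–516.

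He, S., Chen, Y., Chen, X. (2026). The Fréchet correlation coefficient for heterogeneous random objects. arXiv:2604.10482.

Jacod, J., Rosenbaum, M. (2013). Quarticity and other functionals of volatility: Efficient estimation. *Annals of Statistics* 41, 1462–1484.

Khan, S., Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Li, J., Liu, Y. (2021). Efficient estimation of integrated volatility functionals under general volatility dynamics. *Econometric Theory* 37, 664–707.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Todorov, V., Tauchen, G. (2012). The realized Laplace transform of volatility. *Econometrica* 80, 1105–1127.

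Wang, L., Brown, L. D., Cai, T. T., Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.
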